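# Strong Convexity–Strong Smoothness Duality via Intersecting Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Many regret and generalization bounds rest on one fact: conjugation turns $\beta$-strong convexity for a norm into $1/\beta$-strong smoothness for the dual norm, and conversely. We give a short proof that treats both directions together. Around each point we draw a ball whose squared radius is proportional to the Fenchel–Young gap. Strong convexity says that these balls meet in pairs. Strong smoothness of the conjugate says that they have a common point, which is the gradient. The two conditions are equivalent because there are arbitrarily small balls. The proof covers arbitrary norms and extended-valued functions, and it gives the exact constant.

## 1 Introduction

A regularizer is usually chosen for its strong convexity, but the analysis of a learning algorithm often uses the smoothness of its conjugate. Kakade, Shalev-Shwartz and Tewari (2009) build their treatment of learning with matrices on the equivalence of these properties, their Strong/Smooth Duality theorem. Their bounds for multi-task, multi-class and kernel learning come from applying it to particular regularizers. This theorem is our subject.

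The two properties have different shapes. Strong convexity concerns chords of a function that may be nondifferentiable and may take infinite values. Strong smoothness concerns tangents, and it asserts that they exist. Existing proofs spend much of their effort producing tangents and translating between tangents and chords.

We avoid this translation. Each definition contains an auxiliary variable: a weight $\alpha$ in the first and a displacement $h$ in the second. Optimizing over these variables leaves, respectively,

$$\|x-z\|\le r(x)+r(z)\qquad\text{and}\qquad \|x-u\|\le r(x),$$

with the same function $r$. The second condition gives the first by the triangle inequality. The first gives the second on letting $r(z)\to0$.

### 1.1 Our Contributions

- We characterize strong convexity, with its exact constant, as pairwise intersection of a family of balls (Lemma 4).
- We obtain the duality theorem from one chain of equivalences. Beyond $f^{\star\star}=f$ and two elementary formulas, it uses the AM–GM inequality, the triangle inequality and one Cauchy sequence. It needs no existence theorem for maximizers, subgradients or directional derivatives.

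The theorem is classical. Our contribution is the proof.

### 1.2 Related work

**Proofs through tangents:** Kakade et al. (2009) cite Shalev-Shwartz (2007, Lemma 15) for the implication from convexity to smoothness. For the converse they conjugate the tangent inequality, invert the subdifferential, choose a subgradient and average. Orabona (2019, Theorem 6.26) gives a textbook treatment. Zhou (2018) gives a short proof for the Euclidean norm. It uses the convexity of $f-\frac\beta2\|\cdot\|_2^2$, a characterization that does not carry over to general norms.

**Proofs through chords:** The theory of uniformly convex functions (Zălinescu, 1983; Azé and Penot, 1995; Zălinescu, 2002, Section 3.5) conjugates the chord inequality directly. The result is a chord inequality for $f^\star$, and a further argument relates it to differentiability and the tangent inequality. Kerdreux et al. (2021, Definition 3.1 and Proposition 3.3) present both steps. Wachsmuth and Wachsmuth (2022, Lemma 2.4 and Theorem 3.1) give a concise account of the second.

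**Borrowed ideas:** The gap that defines our radii is the Fenchel–Young loss of Blondel et al. (2020). Lemma 6 is the familiar conjugation of a tangent inequality, restated in terms of balls. Versions appear in Kakade et al. (2009, Appendix B.1) and Kerdreux et al. (2021, Proposition 3.4); see also the strong Young inequality of Carlen (2016).

That near-optimal points form a Cauchy sequence is the classical idea behind the Hilbert projection theorem. Its link with differentiability goes back to Šmulian for norms, and to Asplund and Rockafellar (1969) for conjugate functions. The final step, which obtains differentiability from a quadratic upper bound on a convex function, is also standard. Bubeck et al. (2015) use a different family of balls containing a minimizer to design an optimization method. We have not found Lemma 4, or the resulting proof, in earlier work.

### 1.3 Organization

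Section 2 states and proves the theorem. Section 3 compares the proof with earlier ones. Appendix A justifies the three background formulas.

## 2 Preliminaries and Techniques

### 2.1 Notation

Let $\mathcal X$ be a Euclidean space, $\|\cdot\|$ any norm on it, and $\|\cdot\|_\star$ the dual norm. Fix $\beta>0$. Throughout, $f:\mathcal X\to\mathbb R\cup\{\infty\}$ is closed and convex and, as usual, not identically $\infty$. Its conjugate is the convex function $f^\star(y)=\sup_x\{\langle x,y\rangle-f(x)\}$.

Write $C$ for the relative interior of $\operatorname{dom}f=\{x:f(x)<\infty\}$, and write $D=\operatorname{dom}f^\star$. We use three standard formulas, none of which involves strong convexity or smoothness:

$$f(x)=\sup_{y\in D}\{\langle x,y\rangle-f^\star(y)\},\tag{1}$$

$$f^\star(y)=\sup_{x\in C}\{\langle x,y\rangle-f(x)\},\tag{2}$$

$$\tfrac\beta2\|v\|^2=\sup_{h\in\mathcal X}\left\{\langle v,h\rangle-\tfrac1{2\beta}\|h\|_\star^2\right\}.\tag{3}$$

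In particular, $C$ and $D$ are nonempty.

### 2.2 Strong Convexity–Strong Smoothness Duality

The definitions and the theorem are those of Kakade et al. (2009, Section 2.2).

**Definition 1** Call $f$ *$\beta$-strongly convex* w.r.t. $\|\cdot\|$ when every $x,z\in C$ and $\alpha\in(0,1)$ satisfy

$$f(\alpha x+(1-\alpha)z)\le\alpha f(x)+(1-\alpha)f(z)-\tfrac\beta2\alpha(1-\alpha)\|x-z\|^2.\tag{4}$$

**Definition 2** Call $g$ *$L$-strongly smooth* w.r.t. $\|\cdot\|_\star$ when it is finite and differentiable on all of $\mathcal X$, and every $y,h\in\mathcal X$ satisfy

$$g(y+h)\le g(y)+\langle\nabla g(y),h\rangle+\tfrac L2\|h\|_\star^2.$$

**Theorem 3** (Strong/Smooth Duality) *The following are equivalent:*

*(a) $f$ is $\beta$-strongly convex w.r.t. $\|\cdot\|$;*

*(b) $f^\star$ is $\frac1\beta$-strongly smooth w.r.t. $\|\cdot\|_\star$.*

### 2.3 Fenchel–Young Balls

For $y\in D$ and $x\in C$, define the radius $r_y(x)\ge0$ by

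$$\tfrac\beta2\,r_y(x)^2=f(x)+f^\star(y)-\langle x,y\rangle.$$

By Eq. (2), the right side is nonnegative and $\inf_{x\in C}r_y(x)=0$.

For fixed $y$, picture the closed ball of radius $r_y(x)$ around each $x\in C$. For example, take the Euclidean norm and $f=\frac\beta2\|\cdot\|_2^2$. Then $r_y(x)=\|x-y/\beta\|_2$, so every ball just reaches the point $\nabla f^\star(y)=y/\beta$.

**Lemma 4** (Pairwise intersection) *The function $f$ is $\beta$-strongly convex if and only if, for every $y\in D$,*

$$\|x-z\|\le r_y(x)+r_y(z)\qquad\text{for all }x,z\in C.\tag{5}$$

**Proof:** Expand the left side of Eq. (4) by Eq. (1), rearrange, and divide by $\frac\beta2\alpha(1-\alpha)$. This shows that Eq. (4) is equivalent to

$$\|x-z\|^2\le\frac{r_y(x)^2}{1-\alpha}+\frac{r_y(z)^2}{\alpha}\qquad\text{for all }y\in D.$$

With $a=r_y(x)$, $b=r_y(z)$ and $t=\alpha/(1-\alpha)$, the right side is $a^2+b^2+ta^2+b^2/t$. Its infimum over $t>0$ is $(a+b)^2$ by AM–GM, including when $ab=0$. ∎

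**Lemma 5** (Common point) *Fix $y\in D$. Then Eq. (5) holds if and only if some $u\in\mathcal X$ satisfies*

$$\|x-u\|\le r_y(x)\qquad\text{for all }x\in C.\tag{6}$$

**Proof:** Eq. (6) gives Eq. (5) by the triangle inequality. Conversely, choose $z_n\in C$ with $r_y(z_n)\to0$. By Eq. (5) this sequence is Cauchy, so it has a limit $u$. Put $z=z_n$ in Eq. (5) and let $n\to\infty$. ∎

**Lemma 6** (Quadratic upper bound) *Fix $y\in D$ and $u\in\mathcal X$. Then Eq. (6) holds if and only if*

$$f^\star(y+h)\le f^\star(y)+\langle u,h\rangle+\tfrac1{2\beta}\|h\|_\star^2\qquad\text{for all }h\in\mathcal X.\tag{7}$$

**Proof:** Expand $f^\star(y+h)$ by Eq. (2) and rearrange. This shows that Eq. (7) is equivalent to

$$\langle x-u,h\rangle-\tfrac1{2\beta}\|h\|_\star^2\le\tfrac\beta2\,r_y(x)^2\qquad\text{for all }x\in C,\ h\in\mathcal X.$$

By Eq. (3), the supremum of the left side over $h$ is $\frac\beta2\|x-u\|^2$. ∎

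### 2.4 Putting it all together

**Proof of Theorem 3:** By the three lemmas, (a) is equivalent to the statement that for each $y\in D$ some $u$ satisfies Eq. (7). Clearly (b) implies this statement.

Conversely, suppose the statement holds. Applying Eq. (7) at any one point of $D$ shows that $D=\mathcal X$. Now fix $y$ and its $u$, and let

$$R(h)=f^\star(y+h)-f^\star(y)-\langle u,h\rangle.$$

Since $R$ is convex and $R(0)=0$, we have $R(h)\ge-R(-h)$. Eq. (7) at $h$ and at $-h$ therefore gives $|R(h)|\le\frac1{2\beta}\|h\|_\star^2$. Hence $f^\star$ is differentiable at $y$ with gradient $u$, and Eq. (7) is the inequality required in (b). ∎

The proof also works verbatim with $C=\operatorname{dom}f$, in which case Eq. (2) is just the definition of $f^\star$. So the theorem holds equally under the convention that Eq. (4) is required on the whole domain.

## 3 Comparison with Earlier Proofs

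The general-norm proofs of Section 1.2 share our background: biconjugation and the conjugate of a squared norm. Table 1 lists the additional work in each approach.

| Approach | How the gradient of $f^\star$ is obtained | How (b) gives (a) |
|---|---|---|
| Tangents | Prove that the supremum defining $f^\star$ is attained, then pass from chords to a tangent bound at the maximizer | Conjugate, choose a subgradient, invert the subdifferential, and average |
| Chords | Derive a chord bound for $f^\star$, then show that directional derivatives exist and are linear, or invoke a subgradient | Pass from tangents to chords, then conjugate back |
| Balls | Take the limit in Lemma 5 | Read the same chain backwards |

*Table 1: The work required beyond the common background.*

The shortest proof we can assemble from earlier arguments takes (a) ⇒ (b) from the first row and (b) ⇒ (a) from the second. Its first half must produce a maximizer using lower semicontinuity. Since that point may lie outside $C$, it must extend Eq. (4) to the boundary. It then lets $\alpha\to0$, and only afterwards reaches Lemma 6 and the differentiability argument of Section 2.4. Its second half is a separate computation.

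Lemmas 4 and 5 replace those three preliminary steps and the whole second half. The saving has two sources. First, $f$ is never evaluated at $u$, so we need not know that $u$ is a maximizer, or even that it lies in $\operatorname{dom}f$. Second, Eq. (5) loses no information. This one inequality makes the sequence Cauchy, gives the sharp constant in the limit, and implies strong convexity.

## A Convex Analysis

**Eq. (1).** This is the Fenchel–Moreau theorem: a closed convex function $f:\mathcal X\to\mathbb R\cup\{\infty\}$ with nonempty domain satisfies $f^{\star\star}=f$ (Rockafellar, 1970, Theorem 12.2). Points outside $D$ contribute $-\infty$ to the supremum and can be omitted.

**Eq. (2).** The relative interior $C$ of the nonempty convex set $\operatorname{dom}f$ contains a point $c$, and $(1-t)x+tc\in C$ whenever $x\in\operatorname{dom}f$ and $0<t\le1$ (Rockafellar, 1970, Theorems 6.1 and 6.2). The function $g=\langle\cdot,y\rangle-f$ is concave, so $\sup_Cg\ge(1-t)g(x)+tg(c)$. Letting $t\to0$ gives $\sup_Cg\ge g(x)$ for every $x\in\operatorname{dom}f$.

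**Eq. (3).** The dual of $\|\cdot\|_\star$ is $\|\cdot\|$. Optimizing first over the direction of $h$ and then over $s=\|h\|_\star$ gives $\sup_{s\ge0}\{s\|v\|-s^2/(2\beta)\}=\frac\beta2\|v\|^2$.
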